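# A Sharp Threshold for Efficient Continuous-Time Causal Inference with an Unbounded Number of Events

Claude

*Autonomous unpublished manuscript*

**Abstract**

Health registers record treatment decisions and measurements at irregular times, with no natural limit on the number of records per patient. We study the absolute risk of an outcome under sustained treatment in such data. Ohlendorff, Munch and Gerds derived its efficient influence function when the number of events is bounded. We remove this bound and characterize when the efficient influence function exists. We then determine when the efficiency bound can be attained. Suppose that the number of events has Poisson-type tails, and that the treatment and censoring mechanisms have mixed Hölder smoothness $s\le1$ in the event times, with $q$-fold interactions of size $(q!)^\gamma$ up to exponential factors, where $\gamma>1$. No smoothness is required of the outcome, visit or covariate processes. For sufficiently large model constants, efficient estimation is possible if and only if $\gamma<2s$. Otherwise the minimax rate is $n^{-s/\gamma+o(1)}$, although the efficiency bound is finite. This exponent persists in a submodel where every intensity is infinitely differentiable.

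**Keywords** continuous-time causal inference · efficient influence function · right-censoring · minimax rate · mixed smoothness

## 1 Introduction

Trials of long-term treatment are often emulated with register data. The treatment is reconsidered whenever the patient sees a doctor, and the decision may depend on everything recorded so far. Some patients have few records and others have very many. Adjustment for time-varying confounding therefore involves histories of random and unbounded dimension.

Rytgaard et al. (2022) formulated this estimation problem in continuous time and derived its canonical gradient. They proved efficiency of a targeted estimator under remainder and Donsker conditions, which they address through bounded sectional variation of both parts of the likelihood. Ohlendorff et al. (n.d.) organized the computation by event number. Their Theorem 3 expresses the efficient influence function through iterated regressions and the censoring martingale. It assumes a deterministic bound on the number of events, uniform positivity of censoring, and no common jumps of the censoring and event hazards. Their Theorem 4 allows the bound to be unknown, but assumes that it exists and takes an asymptotically linear expansion as a hypothesis. They leave non-conservative inference under censoring open.

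In this paper, we first remove the three restrictions of their Theorem 3 and give a necessary and sufficient condition for pathwise differentiability. We next construct an estimator that attains the efficiency bound and gives non-conservative confidence intervals. No convergence rates are assumed, and smoothness is needed only for treatment and censoring. Finally, we prove that our smoothness condition is exact and that the estimator attains the minimax exponent when the condition fails. The obstruction comes from patients with of order $\log n/\log\log n$ events, so it is invisible when the number of events is bounded.

Identification in this setting is studied by Ryalen et al. (2026) and Ohlendorff, Røysland et al. (2026). Double robustness is studied by Luedtke et al. (2017) for a fixed number of visits and by Ying (2023) for continuous-time nuisance parameters. A discrete-time relative of our Theorem 1 is the possibly infinite efficiency bound of Kallus & Uehara (2022) for discounted decision processes. For a single treatment, Robins & Ritov (1997) showed that some structure is necessary, and Robins et al. (2009) gave smoothness lower bounds in fixed dimension. Hirshberg & Wager (2021) and Gu (2026) use balancing to exploit structure in only one nuisance parameter. We are not aware of an earlier threshold or minimax rate for the present estimand with unboundedly many events.

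Several of our tools are borrowed. The estimator has the augmented inverse probability weighted form of Robins et al. (1994) and uses cross-fitting (Chernozhukov et al. (2018)). Its augmentation terms are calibrated against test functions, in the spirit of Kim et al. (2022). The calibration is a regularized form of defensive forecasting (Vovk et al. (2005); Perdomo & Recht (2025)) with the multiplicative update of Cesa-Bianchi et al. (2007). Our entropy bound uses the decomposition of Smolyak (1963), and factorial bounds on mixed derivatives are familiar from numerical integration (Kuo et al. (2012)). The lower bound uses moment matching (Lepski et al. (1999)), which Zeng et al. (2024) applied to treatment effects with discrete covariates.

Section 2 fixes notation and Section 3 defines the estimand. Section 4 gives the efficient influence function and the estimator. Section 5 gives the lower bound, and Section 6 discusses limitations. The proofs of the theorems are in the appendices.

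## 2 Setting and Notation

We scale time so that the horizon is $\tau=1$. An observation is
$$O=\big(L_0,A_0,(T_k,\Delta_k,L_k,A_k)_{k\ge1}\big),$$
and we observe $n$ independent copies with law $P$. The covariates $L_k$ take values in a finite set $\mathcal L$, and the treatments $A_k$ are binary. The event times $T_1<T_2<\cdots$ lie in $(0,1]$. The status $\Delta_k$ is $a$ (visit), $\ell$ (covariate measurement), $y$ (outcome), $d$ (competing event) or $c$ (censoring).

Treatment changes only at visits. Events of type $y,d,c$ are terminal and leave the covariates unchanged. If there is no $k$'th event, then $T_k=\infty$ and $\Delta_k=\emptyset$. We regard baseline as a visit, with $T_0=0$ and $\Delta_0=a$. Let $N$ be the number of non-terminal events after baseline, and let $Y$ indicate that an event of type $y$ occurs.

Write $\mathcal F_k$ for the history through event $k$, and $H_k$ for the same history without $A_k$. At a visit, the propensity score is $\pi_k=P(A_k=1\mid H_k)$. Let $X_k=(\Delta_k,L_k)$, and write $X_k=c$ for censoring. Define
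$$\Lambda_k(dt,x)=\frac{P(T_k\in dt,X_k=x\mid\mathcal F_{k-1})}{P(T_k\ge t\mid\mathcal F_{k-1})}\quad(x\ne c),$$
$$\Lambda_k^c(dt)=\frac{P(T_k\in dt,X_k=c\mid\mathcal F_{k-1})}{P(T_k>t\text{ or }(T_k,X_k)=(t,c)\mid\mathcal F_{k-1})}.$$
Sums over $x$ always exclude $c$. Let $S_k(t)$ and $S_k^c(t)$ be the product integrals over $(T_{k-1},t\wedge1]$ of $1-\sum_x\Lambda_k(du,x)$ and $1-\Lambda_k^c(du)$. The definition of $\Lambda_k^c$ gives other events priority at ties. Consequently $P(T_k>t\mid\mathcal F_{k-1})=S_k(t)S_k^c(t)$, whether or not the hazards have common jumps. The censoring martingale for event $k$ is
$$M_k^c(dt)=\mathbb 1\{T_k\in dt,X_k=c\}-\mathbb 1\{T_k>t\text{ or }(T_k,X_k)=(t,c)\}\Lambda_k^c(dt).$$

The nonparametric model $\mathcal M$ consists of all laws for which, almost surely, $N<\infty$, $\pi_k>0$ at every visit, and $S_k^c(1)>0$ for every $k$.

## 3 Estimand of interest and iterative representation

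The interventional law $P^*$ keeps the law of $L_0$ and the hazards $\Lambda_k(\cdot,x)$, prevents censoring, and assigns treatment at every visit. Put $W_0^-=1$ and
$$W_k^-=W_{k-1}\frac{\mathbb 1\{\Delta_k\ne c\}}{S_k^c(T_k-)},\qquad W_k=W_k^-\Big(\frac{A_k}{\pi_k}\Big)^{\mathbb 1\{\Delta_k=a\}},$$
where $S_k^c(\infty-)=S_k^c(1)$. Then $W_k$ is the density of $P^*$ with respect to $P$ on $\mathcal F_k$. This sequence is $P$-almost surely eventually constant, and we call its limit $W$. The estimand is
$$\Psi(P)=P^*(Y=1)=\sum_k\mathbb E_P[W_k\mathbb 1\{\Delta_k=y\}]=\mathbb E_P[WY].$$

Let $Q_k=P^*(Y=1\mid H_k)$. We write $Q_k(t,x)$ for its value at $(T_k,X_k)=(t,x)$, with $\mathcal F_{k-1}$ held fixed. These quantities are needed only on histories that follow the regime, since the weights vanish on other histories. For a subject at risk after event $k-1$, define
$$V_k(t)=\frac1{S_k(t)}\sum_x\int_{(t,1]}Q_k(u,x)S_k(u-)\Lambda_k(du,x),\tag{3.1}$$
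with $0/0=0$. This is the interventional risk given $\mathcal F_{k-1}$ and $T_k>t$. The iterative representation is $Q_{k-1}=V_k(T_{k-1})$ and $\Psi(P)=\mathbb E_P[Q_0]$.

## 4 Inference

### 4.1 The efficient influence function

We use the paths $dP_\varepsilon=(1+\varepsilon h)dP$, where $h$ is bounded, has mean zero and is $\mathcal F_m$-measurable for some $m$. These scores are dense in $L^2_0(P)$. We call $\Psi$ pathwise differentiable at $P$ if some $\varphi^*\in L_0^2(P)$ satisfies $\frac{d}{d\varepsilon}\Psi(P_\varepsilon)|_{\varepsilon=0}=\mathbb E_P[\varphi^*h]$ for all such $h$. This function is unique and is the efficient influence function. Define
$$D_k=\frac{\mathbb 1\{\Delta_k\ne c\}Q_k}{S_k^c(T_k-)}-Q_{k-1}+\int_{(T_{k-1},1]}\frac{V_k(t)}{S_k^c(t)}M_k^c(dt),\tag{4.1}$$
with $D_k=0$ if the subject is no longer at risk after event $k-1$.

**Theorem 1 (Efficient influence function):** Let $P\in\mathcal M$. Then $\Psi$ is pathwise differentiable at $P$ if and only if
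$$v(P):=\operatorname{Var}_P(Q_0)+\sum_{k=1}^\infty\mathbb E_P[W_{k-1}^2D_k^2]<\infty .$$
In that case the efficient influence function is
$$\varphi^*=Q_0-\Psi(P)+\sum_{k=1}^\infty W_{k-1}D_k.\tag{4.2}$$
The series converges in $L^2(P)$, and $\mathbb E_P[(\varphi^*)^2]=v(P)$.

*Proof:* See Section A.1. □

In the notation of Ohlendorff et al. (n.d.), $S_k(t)V_k(t)=\bar Q^g_{k-1,\tau}(\tau)-\bar Q^g_{k-1,\tau}(t)$. Without common jumps, our censoring hazard equals theirs, and $S_k(t)$ may be replaced by $S_k(t-)$ in the censoring integral. For bounded $N$, Equation (4.2) thus reduces to their Equation (5.3).

### 4.2 An efficient estimator

Fix $0<s\le1$, $\gamma>1$ and $B\ge2$, and put
$$\sigma=\gamma/s.$$
For a function $f$ on $[0,1]^k$ and $E\subset\{1,\dots,k\}$, let $\nabla_{E,h}f$ be the mixed difference obtained by taking one first difference, with increment $h_i>0$, in each coordinate $i\in E$. Let $\mathcal P=\mathcal P(s,\gamma,B)$ consist of the laws satisfying the following conditions.

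1. $P(N\ge k)\le B^k/k!$ for all $k$.
2. For all $k$, $\pi_k\ge1/B$, and censoring has an intensity $\lambda_k^c(t\mid\mathcal F_{k-1})\le B$.
3. For each $k\ge1$ and each value of the discrete part of the history, $\pi_k$ and $\lambda_k^c$ extend, as functions of their $k$ time arguments, to functions $f$ on $[0,1]^k$ such that
$$|\nabla_{E,h}f|\le B^k(|E|!)^\gamma\prod_{i\in E}h_i^s\qquad\text{for all }E\text{ and }h.\tag{4.3}$$

Condition 1 holds if non-terminal events have total intensity at most $B$. Apart from this condition, the hazards $\Lambda_k(\cdot,x)$ are arbitrary. They may have atoms and may depend discontinuously on the whole history.

As an example of Condition 3, let $\pi_k=F(\sum_{i<k}\chi_i(T_k-T_i))$. Suppose that the $\chi_i$ have two uniformly bounded derivatives and that $|F^{(q)}|\le C^{q+1}q!$, as holds for an affine transformation of the logistic function. Then (4.3) holds with $s=1$, any $\gamma>1$ and a suitable $B$.

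To handle treatment and censoring together, we use indices $j=(k,a)$ for $k\ge0$ and $j=(k,c)$ for $k\ge1$. We call $k=k(j)$ the event number of $j$. Define an exposure measure $R_j$, an incidence measure $I_j$, a mechanism $g_j$ and a link $\psi_j$ as follows.

| | $j=(k,a)$ | $j=(k,c)$ |
|---|---|---|
| $R_j(f)$ | $\mathbb 1\{\Delta_k=a\}f(H_k)$ | $\mathbb 1\{N\ge k-1\}\int_{T_{k-1}}^{T_k\wedge1}f(\mathcal F_{k-1},t)\,dt$ |
| $I_j(f)$ | $\mathbb 1\{\Delta_k=a,A_k=0\}f(H_k)$ | $\mathbb 1\{\Delta_k=c\}f(\mathcal F_{k-1},T_k)$ |
| $g_j$ | $1-\pi_k\in[0,1-1/B]$ | $\lambda_k^c\in[0,B]$ |
| $\psi_j(u)$ | $-\log(1-u)$ | $u$ |

Both random measures have mass at most one, and $\mathbb E_PI_j(f)=\mathbb E_PR_j(g_jf)$. Moreover,
$$W=\mathbb 1\{\text{always treated and never censored}\}\exp\Big\{\sum_jR_j(\psi_j\circ g_j)\Big\}.\tag{4.4}$$

The augmentation terms of the estimator depend on the outcome process, about which we assume no smoothness. We therefore calibrate them against the possible errors in $g_j$, using the following procedure.

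**Algorithm 1 (Calibration):**

Input: Pairs of measures $(R^{(i)},U^{(i)})$, $i=1,\dots,n$; a countable family of bounded non-zero test functions $f$ with weights $\omega_f>0$, $\sum_f\omega_f\le1$; and $\kappa\ge1$.

Output: A function $\bar b$ with values in $[0,1]$.

1. For each $f$, form the $2n$ functions $e=\pm2^{-q}f/\|f\|_\infty$, $q=1,\dots,n$. Give each the initial capital $Z_0(e)=\omega_f/(2n)$. At every stage, write $Z_i=1+\sum_eZ_i(e)$.
2. For $i=1,\dots,n$:

   a. Set $F_i=\sum_eZ_{i-1}(e)\,e/Z_{i-1}$ and $b^{(i)}=\min\{1,\max(0,nF_i/\kappa)\}$.

   b. Set $\xi_i(e)=U^{(i)}(e)-R^{(i)}(b^{(i)}e)$ and $Z_i(e)=Z_{i-1}(e)(1+\xi_i(e))$.
3. Return $\bar b=n^{-1}\sum_ib^{(i)}$.

Let $K$ be the least integer with $K!\ge n$. Put $Y_K=Y\mathbb 1\{N<K\}$, $\beta=e^BB^{K+1}$ and
$$u_{k,l}=2^{-l}\min\big\{1,\,(n/(k!)^\sigma)^{-1/(2+\sigma)}\big\},\qquad l\ge0.$$
Lemma 1 in Appendix B constructs a finite set $\mathcal N_{j,l}$ that approximates every admissible $g_j$ uniformly within $u_{k(j),l}$. Its elements have the range displayed in the table.

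**Algorithm 2 (Calibrated one-step estimator):**

Input: $O_1,\dots,O_n$ and $(s,\gamma,B)$.

Output: An estimate $\hat\Psi_n$ and a variance estimate $\hat v_n$.

Split the sample into three parts of nearly equal size. Use only indices with $k(j)\le K$.

1. On the first part, let $\hat g_j$ minimize the sample mean of $R_j(f^2)-2I_j(f)$ over $f\in\mathcal N_{j,0}$. On $\{N<K\}$, define $\hat W$ by substituting $\hat g_j$ in (4.4).
2. Put $U_j(f)=Y_K\hat W R_j(\psi_j'(\hat g_j)f)$. On the second part, apply Algorithm 1 to $(R_j,U_j/\beta)$ with $\kappa=\beta^4$, and set $\hat b_j=\beta\bar b$. Use two kinds of test functions:

   a. For each $l\ge0$, the non-zero differences $f-f'$ with $f\in\mathcal N_{j,l}$ and $f'\in\mathcal N_{j,\max(l-1,0)}$. These share the weight $2^{-l-2}$ equally.

   b. The indicators of sets that fix the discrete part of the history and place the times in a half-open dyadic box. The $i$'th in a fixed enumeration has weight $2^{-i-1}$.
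3. On the third part, evaluate
$$\Gamma=Y_K\hat W+\sum_j\{I_j(\hat b_j)-R_j(\hat g_j\hat b_j)\}.$$
4. Rotate the three parts, so that each subject receives one value of $\Gamma$. Return the mean $\hat\Psi_n$ and the empirical variance $\hat v_n$ of these values.

Write $\rho_n=\log n/\log\log n$, so that $e^{C\rho_n}=n^{o(1)}$ for every constant $C$.

**Theorem 2 (Risk and efficiency):** Let $r=\min\{2/(2+\sigma),1/\sigma\}$. There is a constant $C$, depending only on $s,\gamma,B$ and $|\mathcal L|$, such that $v(P)\le C$ on $\mathcal P$ and, for $n\ge16$,
$$\sup_{P\in\mathcal P}\mathbb E_P|\hat\Psi_n-\Psi(P)|\le Cn^{-1/2}+n^{-r}e^{C\rho_n}.\tag{4.5}$$
If $\gamma<2s$, then $r>1/2$, and at every $P\in\mathcal P$,
$$\hat\Psi_n-\Psi(P)=\mathbb P_n\varphi^*+o_P(n^{-1/2})\tag{4.6}$$
and $\hat v_n\to v(P)$ in probability.

*Proof:* See Section B.1. □

When $\gamma<2s$ and $v(P)>0$, Wald intervals therefore have asymptotically exact coverage. This includes the case of bounded $N$ whenever Condition 2 holds and the finitely many treatment and censoring mechanisms have mixed Hölder smoothness $s>1/2$.

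## 5 Optimality

The threshold has a simple informal explanation. Ignoring exponential factors, a fraction $1/k!$ of the subjects have $k$ events. Condition (4.3) allows their propensity scores to vary separately over $(k!)^{\sigma-1}$ cells. These cells contain less than one subject on average once $(k!)^\sigma>n$. At that point they carry probability $n^{-1/\sigma}$, which is negligible on the root-$n$ scale only if $\sigma<2$.

The next theorem makes this precise and shows that smoothness of the other processes does not remove the difficulty. Let $\mathcal P^\infty$ consist of the laws in $\mathcal P$ with no censoring and a constant covariate that also satisfy the following condition. All propensity scores, and all intensities of events of types $a,\ell,y,d$, take values in $[1/3,1]$, and their partial derivatives of each order $q\ge1$ in the time arguments are bounded by $7^q(q!)^\sigma$. This is a Gevrey condition of order $\sigma$, uniform in the event number.

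**Theorem 3 (Lower bound):** Suppose that $\gamma\ge2s$ and $B\ge B_0:=8e^{1+\gamma}264^\sigma$. Put $\varepsilon_n=n^{-1/\sigma}e^{\rho_n/(2\sigma)}$. Every sequence of estimators $\tilde\Psi_n$ satisfies
$$\liminf_{n\to\infty}\sup_{P\in\mathcal P}P^n\big(|\tilde\Psi_n-\Psi(P)|\ge\varepsilon_n\big)\ge\tfrac12.$$
Moreover, there is a single $P\in\mathcal P$, depending on the sequence, such that
$$\limsup_{n\to\infty}P^n\big(|\tilde\Psi_n-\Psi(P)|\ge\varepsilon_n\big)\ge\tfrac12.$$
For every $\eta>0$ and $B\ge7$, both statements hold with $\mathcal P^\infty$ in place of $\mathcal P$ and $\varepsilon_n=n^{-1/\sigma-\eta}$.

*Proof:* See Section C.1. □

**Corollary 1 (Sharp threshold):** Let $B\ge B_0$. An estimator satisfying (4.6) at every $P\in\mathcal P(s,\gamma,B)$ exists if and only if $\gamma<2s$. In that case the minimax mean absolute error has order $n^{-1/2}$. If $\gamma\ge2s$, it lies between $n^{-s/\gamma}e^{c\rho_n}$ and $n^{-s/\gamma}e^{C\rho_n}$ for some $c,C>0$ and all large $n$.

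*Proof:* Combine Theorems 2 and 3, noting that $\sqrt n\,\varepsilon_n\to\infty$ also when $\sigma=2$. It remains to prove the root-$n$ lower bound. In the law $P_0$ of Section C.1, change the intensities of $y$ and $d$ for the first event to $1/2+\theta$ and $1/2-\theta$. The chi-square divergence from $P_0$ is at most $4\theta^2$, and $\Psi$ changes by $\theta(1-e^{-3})/3$. Le Cam's two-point argument with $\theta=1/(4\sqrt n)$ applies. □

In particular, the boundedness assumption in Theorem 4 of Ohlendorff et al. (n.d.) matters. For $\gamma\ge2s$ and $B\ge B_0$, no choice of truncation level and nuisance estimators gives root-$n$ inference throughout $\mathcal P$.

## 6 Discussion

A bound on the number of events is unnecessary for efficient inference. Under Poisson-type tails, what decides the matter is how quickly interactions between event times grow in the treatment and censoring mechanisms.

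Algorithm 2 establishes attainability and is not intended as software. It uses very large approximating sets and requires $(s,\gamma,B)$. Unlike Theorem 1, Theorem 2 requires a bounded censoring intensity and propensity scores bounded away from zero. Its risk bound is uniform over the model, while its coverage statement is pointwise. We have not optimized $B_0$, and we do not decide whether efficient estimation is possible at $\gamma=2s$ for small $B$.

## Bibliography

Cesa-Bianchi, N., Mansour, Y., & Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 321–352.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., & Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21(1), C1–C68.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

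Hirshberg, D. A., & Wager, S. (2021). Augmented minimax linear estimation. *The Annals of Statistics*, 49(6).

Kallus, N., & Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research*, 70(6).

Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F., & Reingold, O. (2022). Universal adaptability: Target-independent inference that competes with propensity scoring. *Proceedings of the National Academy of Sciences*, 119(4).

Kuo, F. Y., Schwab, C., & Sloan, I. H. (2012). Quasi-Monte Carlo finite element methods for a class of elliptic partial differential equations with random coefficients. *SIAM Journal on Numerical Analysis*, 50(6).

Lepski, O., Nemirovski, A., & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

Luedtke, A. R., Sofrygin, O., van der Laan, M. J., & Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.

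Ohlendorff, J. S., Munch, A., & Gerds, T. A. (n.d.). Sequential regressions for efficient continuous-time causal inference with treatment-assigned-at-visit interventions. Manuscript.

Ohlendorff, J. S., Røysland, K., Munch, A., & Gerds, T. A. (2026). Identification of causal effects under treatment-assigned-at-visit interventions in continuous time. arXiv:2612.07370.

Perdomo, J. C., & Recht, B. (2025). In defense of defensive forecasting. arXiv:2506.11848.

Robins, J. M., & Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 285–319.

Robins, J. M., Rotnitzky, A., & Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89, 846–866.

Robins, J., Tchetgen Tchetgen, E., Li, L., & van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 1305–1321.

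Ryalen, P. C., Stensrud, M. J., & Røysland, K. (2026). On causal inference with marked point process data. arXiv:2604.12977.

Rytgaard, H. C., Gerds, T. A., & van der Laan, M. J. (2022). Continuous-time targeted minimum loss-based estimation of intervention-specific mean outcomes. *The Annals of Statistics*, 50(5), 2469–2491.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady*, 4, 240–243.

Vovk, V., Takemura, A., & Shafer, G. (2005). Defensive forecasting. arXiv:cs/0505083.

Ying, A. (2023). Asymptotic theory for doubly robust estimators with continuous-time nuisance parameters. arXiv:2302.06739.

Zeng, Z., Balakrishnan, S., Han, Y., & Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

## APPENDIX A

### A.1 Proof of Theorem 1

**Step 1: A second expression for $D_k$.** Fix a history $\mathcal F_{k-1}$ of a subject who follows the regime and is at risk. We drop the index $k$ where convenient. Since $S^c(1)>0$, all hazards vanish outside the interval on which $S(t-)>0$, and we work on that interval.

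For measurable $f(t,x)\in[0,1]$, define $V^f\in[0,1]$ by (3.1) with $f$ in place of $Q_k$. The product rule applied to $SV^f$ gives
$$dV^f(t)=-\sum_x\{f(t,x)-V^f(t)\}\Lambda(dt,x).\tag{A.1}$$
We claim that
$$D_k=\sum_x\int\frac{Q_k(t,x)-V(t)}{S^c(t-)}\big[\mathbb 1\{T\in dt,X=x\}-\mathbb 1\{T\ge t\}\Lambda(dt,x)\big].\tag{A.2}$$
By (A.1), integration by parts and $d(1/S^c)=d\Lambda^c/S^c$, the compensator part of (A.2), including its sign, is
$$\int_{(T_{k-1},T\wedge1]}\frac{dV(t)}{S^c(t-)}=\frac{V(T\wedge1)}{S^c(T\wedge1)}-Q_{k-1}-\int_{(T_{k-1},T\wedge1]}\frac{V}{S^c}\,d\Lambda^c.$$
This equals (4.1) if $X=c$. It also does so if $T=\infty$, since then $Q_k=V(1)=0$. In the remaining case, add the jump term of (A.2) and use $1/S^c(T)-1/S^c(T-)=\Lambda^c(\{T\})/S^c(T)$. This proves the claim.

Both measures in the bracket in (A.2) have conditional mean $S(t-)S^c(t-)\Lambda(dt,x)$. Hence $\mathbb E[D_k\mid\mathcal F_{k-1}]=0$ and $\mathbb E[|D_k|\mid\mathcal F_{k-1}]\le2$. As $\mathbb EW_{k-1}=1$, the sequence
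$$\varphi_m=Q_0-\Psi(P)+\sum_{k=1}^mW_{k-1}D_k$$
is an integrable mean-zero martingale with respect to $(\mathcal F_m)$.

**Step 2: Perturbing one event.** Let $h$ be an $\mathcal F_m$-measurable score, and let $|\varepsilon|\|h\|_\infty\le1/3$. Put
$$h_k(t,x)=\mathbb E[h\mid\mathcal F_{k-1},T=t,X=x],\qquad\bar h_k(t)=\mathbb E[h\mid\mathcal F_{k-1},T\ge t].$$
Then
$$\Lambda_\varepsilon(dt,x)=\frac{1+\varepsilon h_k(t,x)}{1+\varepsilon\bar h_k(t)}\Lambda(dt,x),$$
and the ratio lies in $[1/2,2]$. Similarly, $\Lambda^c_\varepsilon\le2\Lambda^c$ is finite. A unit jump of the censoring hazard at $t$ means that $\{T>t\}$ is conditionally null while $\{T=t,X=c\}$ is not. Since $P_\varepsilon$ and $P$ are equivalent, $\Lambda_\varepsilon^c$ has no such jump. Equivalence also preserves the other conditions of the model, so $P_\varepsilon\in\mathcal M$.

Let $P_k^*(dt,x)=S(t-)\Lambda(dt,x)$ be the interventional kernel, whose remaining mass is at $T=\infty$. Define $P_{k,\varepsilon}^*$ likewise, and take all integrands to be zero at $\infty$. Integrating $d(S_\varepsilon V^f)$ and using (A.1) gives
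$$\begin{aligned}\int f\,d(P^*_{k,\varepsilon}-P_k^*)&=\sum_x\int S_\varepsilon(t-)(f-V^f)(\Lambda_\varepsilon-\Lambda)(dt,x)\\&=\varepsilon\int(f-V^f)\frac{h_k-\bar h_k}{1+\varepsilon h_k}\,dP^*_{k,\varepsilon}.\end{aligned}\tag{A.3}$$
The boundary term at the right endpoint vanishes. Indeed, either $V^f$ is zero there, or $\Lambda$ has infinite mass, in which case so does $\Lambda_\varepsilon$ and $S_\varepsilon$ tends to zero.

Since $f$ is arbitrary, (A.3) shows that the two kernels differ by $O(\varepsilon)$ in total variation, uniformly in the history. Substituting this into (A.3) with $f=Q_k$ yields
$$\begin{aligned}\int Q_k\,d(P^*_{k,\varepsilon}-P_k^*)&=\varepsilon\int(Q_k-V)(h_k-\bar h_k)\,dP_k^*+O(\varepsilon^2)\\&=\varepsilon\,\mathbb E[D_kh\mid\mathcal F_{k-1}]+O(\varepsilon^2),\end{aligned}\tag{A.4}$$
again uniformly. The last equality follows from (A.2).

**Step 3: Summing over events.** Keep $Q_k$ as computed under $P$. The kernels after event $m$ are unchanged, so
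$$\Psi(P_\varepsilon)=\mathbb E_{P^*_\varepsilon}Q_m=\mathbb E_{P_\varepsilon}Q_0+\sum_{k=1}^m\mathbb E_{P_\varepsilon^*}\int Q_k\,d(P^*_{k,\varepsilon}-P_k^*).$$
On $\mathcal F_m$, the laws $P_\varepsilon^*$ and $P^*$ differ by $O(\varepsilon)$ in total variation. Also $|\mathbb E[D_kh\mid\mathcal F_{k-1}]|\le2\|h\|_\infty$. Equation (A.4) therefore gives
$$\Psi(P_\varepsilon)=\Psi(P)+\varepsilon\,\mathbb E[\varphi_mh]+O(\varepsilon^2).$$
Thus $\varphi^*\in L_0^2(P)$ represents all the derivatives if and only if $\mathbb E[\varphi^*\mid\mathcal F_m]=\varphi_m$ for every $m$. Such a function exists if and only if $(\varphi_m)$ is bounded in $L^2(P)$, and it is then the $L^2(P)$ limit. By orthogonality of martingale increments, boundedness is equivalent to $v(P)<\infty$. □

## APPENDIX B

### B.1 Proof of Theorem 2

We use Lemmas 1 and 2, which follow this proof. Constants $C$ depend only on $s,\gamma,B$ and $|\mathcal L|$. We write $x\lesssim y$ for $x\le C^Ky$. Thus $K$, $\log n$, $\beta$ and $\kappa$ are all $\lesssim1$. By Stirling's formula, $K\le C\rho_n$.

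Fix one rotation of the sample. The symbol $P$ applied to a function integrates over a new observation, while $\mathbb E$ also integrates over the training data. Let $\mu_j=PR_j$. For a given $j$, we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu_j)$, and $k=k(j)$.

Both $W$ and $Y_K\hat W$ are at most $\bar W=e^BB^{N+1}$. The measure $R_j$ vanishes unless $N\ge k-1$. Condition 1 therefore gives
$$\mu_j(1)\le\frac{C^{k+1}}{k!},\qquad a_k^2:=B^2P[\bar W^2\mathbb 1\{N\ge k-1\}]\le\frac{C^{k+1}}{k!}.\tag{B.1}$$
In particular, $\sum_ka_k\le C$. Since $R_j$ and $I_j$ have mass at most one,
$$P[R_j(f)^2]\le\|f\|^2,\qquad P[I_j(f)^2]\le B\|f\|^2.\tag{B.2}$$

**Step 1: The augmented form of $\varphi^*$.** Put
$$b_{(k,a)}=W_k^-Q_k/\pi_k,\qquad b_{(k,c)}=W_{k-1}V_k(t)/S_k^c(t).$$
Both are at most $e^BB^{k+1}$. We have
$$W_{k-1}D_k=W_k^-Q_k-W_{k-1}Q_{k-1}+\int b_{(k,c)}\,dM_k^c$$
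and $(W_k^--W_k)Q_k=\mathbb 1\{\Delta_k=a\}b_{(k,a)}(\pi_k-A_k)$. Summing gives
$$\varphi_m+\Psi(P)=W_mQ_m+\sum_{k(j)\le m}\{I_j(b_j)-R_j(g_jb_j)\}.\tag{B.3}$$

Next, $\mathbb E[WY\mid H_k]=W_k^-Q_k$. For a subject at risk, $\mathbb E[WY\mathbb 1\{T_k>t\}\mid\mathcal F_{k-1}]=W_{k-1}S_k(t)V_k(t)$. It follows that
$$\langle b_j,f\rangle=P[YWR_j(\psi_j'(g_j)f)].\tag{B.4}$$
Taking $f=b_j$ and applying the Cauchy–Schwarz inequality gives $\|b_j\|\le a_k$. By (B.2), the sequence (B.3) is bounded by $C$ in $L^2(P)$. Thus $v(P)\le C$. Since $W_mQ_m=WY$ for $m>N$, Theorem 1 gives
$$\varphi^*+\Psi(P)=WY+\sum_j\{I_j(b_j)-R_j(g_jb_j)\}.\tag{B.5}$$

**Step 2: The bias expansion.** We have $0\le U_j\le\beta R_j$. Let $\tilde b_j\in[0,\beta]$ be the density of $PU_j$ with respect to $\mu_j$. As in Step 1, $\|\tilde b_j\|\le a_k$.

On $\{N<K\}$, expand (4.4) along the segment from $\hat g$ to $g$. On this segment the weight is at most $e^BB^K$, and $\psi_j'\le B$ and $\psi_j''\le B^2$. There are $2K+1$ indices, so Taylor's formula gives
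$$\Big|Y_KW-Y_K\hat W-\sum_jU_j(g_j-\hat g_j)\Big|\lesssim\sum_jR_j((g_j-\hat g_j)^2).$$
By (B.1), $P[(Y-Y_K)W]\lesssim1/K!\le1/n$. Also, $P\Gamma=P[Y_K\hat W]+\sum_j\langle\hat b_j,g_j-\hat g_j\rangle$. Hence
$$|P\Gamma-\Psi(P)|\lesssim\frac1n+\sum_j\Big\{\|g_j-\hat g_j\|^2+|\langle\hat b_j-\tilde b_j,g_j-\hat g_j\rangle|\Big\}.\tag{B.6}$$

**Step 3: Bounding the bias.** We prove that, for every $j$ with $k\le K$,
$$\mathbb E\|g_j-\hat g_j\|^2\lesssim n^{-r},\qquad\mathbb E|\langle\hat b_j-\tilde b_j,g_j-\hat g_j\rangle|\lesssim n^{-r}.\tag{B.7}$$
Drop $j$, and write $p=1/k!$ and $u_l=u_{k,l}$. If $np^\sigma<1$, both bounds follow from $\mu(1)\lesssim p<n^{-1/\sigma}$. Assume now that $np^\sigma\ge1$. Lemma 1 and the definitions of $u_0$ and $r$ give
$$\log|\mathcal N_l|\lesssim p^{1-\sigma}u_l^{-\sigma},\qquad\frac{p^{1-\sigma}u_0^{-\sigma}}n=pu_0^2\le p(np^\sigma)^{-r}\le n^{-r}.\tag{B.8}$$
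Choose $g^{(l)}\in\mathcal N_l$ with $\|g^{(l)}-g\|_\infty\le u_l$.

The excess loss $\ell_f=R(f^2-g^2)-2I(f-g)$ satisfies $P\ell_f=\|f-g\|^2$, $|\ell_f|\le C$ and $P\ell_f^2\le CP\ell_f$. Therefore $Pe^{-2c\ell_f}\le e^{-cP\ell_f}$ for a small constant $c>0$. Let $\mathbb P'$ be the empirical measure of the first part. Bounding a maximum of exponentials by their sum and applying Jensen's inequality gives
$$\mathbb E\max_{f\in\mathcal N_0}(P-2\mathbb P')\ell_f\le C\log|\mathcal N_0|/n.$$
Since $\mathbb P'\ell_{\hat g}\le\mathbb P'\ell_{g^{(0)}}$, we obtain
$$\mathbb E\|\hat g-g\|^2\le2\|g^{(0)}-g\|^2+C\log|\mathcal N_0|/n\lesssim n^{-r}.$$

For the second bound, put $x_l=pu_l$ and note that $n^{-1/\sigma}\le x_0\le1$. Let $l^*$ be the least $l$ with $x_l\le n^{-1/\sigma}$. Then $l^*\le1+\log_2n$, and $x_l\ge n^{-1/\sigma}/2$ for $l\le l^*$. Write
$$g-\hat g=\sum_{l=0}^{l^*}f_l+(g-g^{(l^*)}),\qquad f_0=g^{(0)}-\hat g,\quad f_l=g^{(l)}-g^{(l-1)}\ \ (l\ge1).$$
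The last term contributes at most $\beta\mu(1)u_{l^*}\lesssim n^{-1/\sigma}$.

Conditionally on the first part, each non-zero $f_l$ is a fixed test function. Its constant in Lemma 2 satisfies $c_{f_l}\lesssim p^{1-\sigma}u_l^{-\sigma}$, because the right side is at least one. For $l=0$, we have $\|f_0\|_\infty\le B$, $\mathbb E\|f_0\|^2\lesssim n^{-r}$ and $c_{f_0}/n\lesssim n^{-r}$. By Lemma 2, this term contributes $\lesssim n^{-r}$.

For $1\le l\le l^*$, we have $\|f_l\|_\infty\le3u_l$ and $\|f_l\|^2\lesssim pu_l^2$. Lemma 2 gives
$$\mathbb E|\langle\hat b-\tilde b,f_l\rangle|\lesssim x_l^{1-\sigma/2}n^{-1/2}+x_l^{1-\sigma}n^{-1}.$$
The second term is $\lesssim n^{-1/\sigma}$. The first is monotone in $x_l$. It equals $pu_0^2\le n^{-r}$ at $x_0$ and is at most $Cn^{-1/\sigma}$ at $n^{-1/\sigma}/2$. Summing over $l$ proves (B.7). By (B.6),
$$\mathbb E|P\Gamma-\Psi(P)|\le n^{-r}e^{C\rho_n}.\tag{B.9}$$

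**Step 4: The variance.** Lemma 2 with $\kappa=\beta^4$ gives
$$\mathbb E\|\hat b_j\|^2\le\mathbb E\|\tilde b_j\|^2+2/\beta^2\le a_k^2+2/\beta^2.\tag{B.10}$$
By (B.2), the triangle inequality and $\beta\ge2^K$,
$$(\mathbb EP\Gamma^2)^{1/2}\le C+C\sum_{k\le K}(a_k+2/\beta)\le C.$$
The third part is independent of the first two. Its average of $\Gamma$ therefore differs from $P\Gamma$ by at most $Cn^{-1/2}$ in mean. Together with (B.9), this proves (4.5).

**Step 5: Efficiency.** Fix $P$. We show that
$$\mathbb EP(\Gamma-\Psi(P)-\varphi^*)^2\to0.\tag{B.11}$$
For fixed $k_0\le K$, on $\{N<k_0\}$ we have
$$|Y_K\hat W-YW|\le e^BB^{k_0+1}\sum_{k(j)\le k_0}R_j(|\hat g_j-g_j|).$$
Elsewhere the left side is at most $\bar W$. By (B.1), (B.2) and (B.7), it follows that $\mathbb EP(Y_K\hat W-YW)^2\to0$.

Now fix $j$. Subtracting (B.4) from the definition of $\tilde b_j$ gives
$$\langle\tilde b_j-b_j,f\rangle=P\big[(Y_K\hat W-YW)R_j(\psi_j'(\hat g_j)f)\big]+\Big\langle b_j,\Big(\frac{\psi_j'(\hat g_j)}{\psi_j'(g_j)}-1\Big)f\Big\rangle.$$
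The function $b_j$ is bounded, and $\psi_j'\ge1$ is Lipschitz on the admissible range. Taking the supremum over $\|f\|\le1$ shows that $\mathbb E\|\tilde b_j-b_j\|^2\to0$. Then (B.10) gives $\limsup\mathbb E\|\hat b_j\|^2\le\|b_j\|^2$.

For a fixed box indicator $f$, Lemma 2 gives $\mathbb E|\langle\hat b_j-\tilde b_j,f\rangle|\le n^{-1/2+o(1)}$. The span of these indicators is dense in $L^2(\mu_j)$, and $\mathbb E\|\hat b_j\|^2$ is bounded. Hence $\mathbb E\langle\hat b_j,b_j\rangle\to\|b_j\|^2$. Expanding the square shows that $\mathbb E\|\hat b_j-b_j\|^2\to0$.

By (B.2), (B.7) and boundedness of $b_j$, each fixed summand of $\Gamma$ now converges in mean square to the corresponding summand of (B.5). In either expression, the terms with $k>k_0$ have total root mean square at most $C\sum_{k>k_0}a_k+CK/\beta$. Letting first $n$ and then $k_0$ tend to infinity proves (B.11).

By (B.11) and conditional independence, the centered average of $\Gamma-\varphi^*$ over the third part is $o_P(n^{-1/2})$. If $\sigma<2$, the bias (B.9) is also $o(n^{-1/2})$. Combining the three rotations proves (4.6). Finally, (B.11) shows that the sample mean of $(\Gamma-\Psi(P)-\varphi^*)^2$ tends to zero in probability. The law of large numbers then gives $\hat v_n\to v(P)$. □

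**Lemma 1:** For $0<u\le1$ and $k=k(j)$, there is a finite set $\mathcal N$ of functions with the admissible range for $g_j$ that approximates every admissible $g_j$ uniformly within $u$, and
$$\log|\mathcal N|\le C^{k+1}(k!)^{\sigma-1}u^{-\sigma}.$$

*Proof:* The case $k=0$ is immediate because $\mathcal L$ is finite. For $k\ge1$, the discrete part of the history has at most $C^{k+1}$ values, and the logarithms of the covering numbers add over these values. It therefore suffices to approximate a function $f$ satisfying (4.3) on $\{0<t_1<\dots<t_k\le1\}$.

Put $J=\lceil k^\sigma\rceil$. Let the operator $\Pi_l$ round one argument up to a multiple of $1/(J2^l)$. Put $\mathsf d_0=\Pi_0$ and $\mathsf d_l=\Pi_l-\Pi_{l-1}$. For $\mathbf l\in\mathbb N_0^k$, let $\mathsf d_{\mathbf l}$ apply $\mathsf d_{l_i}$ in coordinate $i$, and write $|\mathbf l|=\sum_il_i$. Apply (4.3) with $E=\{i:l_i>0\}$. Since $(|E|!)^\gamma\le k^{\gamma|E|}\le J^{s|E|}$,
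$$|\mathsf d_{\mathbf l}f|\le B^k2^{-s|\mathbf l|}.$$
By continuity, $f=\sum_{\mathbf l}\mathsf d_{\mathbf l}f$.

The function $\mathsf d_{\mathbf l}f$ is constant on boxes with sides $1/(J2^{l_i})$. Since $J\ge k$, the number of these boxes meeting the ordered set is at most
$$\binom{J+k-1}k2^{|\mathbf l|}\le\frac{(2J)^k}{k!}2^{|\mathbf l|}\le C^k(k!)^{\sigma-1}2^{|\mathbf l|}.$$

As $\gamma>1$, we can choose $s'\in(1/\sigma,s)$. Put $\eta=u(1-2^{-(s-s')})^k$. On each of the boxes, round $\mathsf d_{\mathbf l}f$ towards zero to a multiple of $\eta2^{-(s-s')|\mathbf l|}$. The errors sum over $\mathbf l$ to at most $u$.

With $x=B^k2^{-s'|\mathbf l|}/\eta$, each box has at most $1+2\lfloor x\rfloor$ possible values, and $\log(1+2\lfloor x\rfloor)\le2x^\sigma$. The logarithm of the number of approximants is thus at most
$$2C^k(k!)^{\sigma-1}(B^k/\eta)^\sigma\sum_{\mathbf l}2^{(1-s'\sigma)|\mathbf l|}.$$
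The sum equals $(1-2^{1-s'\sigma})^{-k}$, which gives the stated bound. Clipping to the admissible range does not increase the error. □

**Lemma 2:** Let $(R^{(i)},U^{(i)})$, $i=1,\dots,n$, be independent copies of a pair of random measures with $0\le U\le R$ and $R(1)\le1$. Let $\mu=\mathbb ER$, and let $b\in[0,1]$ be the density of $\mathbb EU$ with respect to $\mu$. In $L^2(\mu)$, the output of Algorithm 1 satisfies $\mathbb E\|\bar b\|^2\le\|b\|^2+2/\kappa$. For every test function $f$,
$$\mathbb E|\langle b-\bar b,f\rangle|\le4\|f\|\sqrt{\frac{c_f}n}+2\|f\|_\infty\frac{c_f}n,\qquad c_f=3\kappa+\log\frac{2n}{\omega_f}.$$

*Proof:* We have $|\xi_i(e)|\le R^{(i)}(|e|)\le1/2$ and $\xi_i(e)^2\le R^{(i)}(e^2)$. Thus all capitals are positive and $Z_i\ge1$. Also $Z_0\le2$ and $Z_i=Z_{i-1}(1+\xi_i(F_i))$.

Pointwise, $b^{(i)}$ maximizes $x\mapsto xF_i-\kappa x^2/(2n)$ over $[0,1]$. Conditionally on the first $i-1$ observations, the mean of $\log(Z_i/Z_{i-1})$ is therefore at most
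$$\langle b-b^{(i)},F_i\rangle\le\frac\kappa{2n}(\|b\|^2-\|b^{(i)}\|^2).$$
Summing and using convexity gives
$$0\le\mathbb E\log Z_n\le\log2+\frac\kappa2(\|b\|^2-\mathbb E\|\bar b\|^2).$$
This proves the first assertion and shows that $\mathbb E\log Z_n\le2\kappa$.

Let $e=\eta f/\|f\|_\infty$ with $\eta\in\{2^{-1},\dots,2^{-n}\}$. Since $Z_n(\pm e)\le Z_n$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\Big|\sum_i\xi_i(e)\Big|\le\log Z_n+\log\frac{2n}{\omega_f}+\sum_i\xi_i(e)^2.$$
The difference $\sum_i\xi_i(e)-n\langle b-\bar b,e\rangle$ is a sum of martingale differences with second moment at most $n\|e\|^2$. Its mean absolute value is at most $1+n\|e\|^2$. Hence $n\mathbb E|\langle b-\bar b,e\rangle|\le c_f+2n\|e\|^2$, that is,
$$\mathbb E|\langle b-\bar b,f\rangle|\le\frac{c_f\|f\|_\infty}{n\eta}+\frac{2\eta\|f\|^2}{\|f\|_\infty}.$$
The case $\|f\|=0$ is trivial. Otherwise put $\eta^*=(\|f\|_\infty/\|f\|)\sqrt{c_f/n}$, which is at least $n^{-1/2}\ge2^{-n}$. The largest available $\eta\le\eta^*$ satisfies $\eta\ge\min(\eta^*,1)/2$. Substituting it completes the proof. □

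## APPENDIX C

### C.1 Proof of Theorem 3

**Step 1: A family of laws.** Under $P_0$, the covariate is constant, there is no censoring, and all propensity scores equal $1/2$. Events of types $a,\ell,y,d$ have intensities $1,1,1/2,1/2$.

For each $k\ge1$, Steps 5 and 6 will specify an even integer $J\ge2k^\sigma$, an integer $m\ge1$, and numbers $\delta\in(0,1/2]$ and $\alpha\in(0,1]$. They will also specify functions $\phi_0,\dots,\phi_{J-1}\ge0$ on $[0,1]$ such that
$$\sum_i\phi_i\le1,\qquad\int\phi_i\le\frac1J,\qquad\phi_i\ge\alpha\text{ on the middle half of }\Big[\frac iJ,\frac{i+1}J\Big].\tag{C.1}$$
In both cases, $(\delta\alpha^k/11)^m\ge C^{-k}$ for a constant $C$ independent of $k$.

For $\mathbf i=(i_1,\dots,i_k)$ with $0\le i_1<\dots<i_k<J/2$, and coefficients $\theta_{\mathbf i}\in[0,\delta]$, put
$$\Phi_{\mathbf i}(t)=\prod_{l=1}^k\phi_{i_l}(t_l),\qquad z_k=\sum_{\mathbf i}\theta_{\mathbf i}\Phi_{\mathbf i}\in[0,\delta].$$
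The number of indices is $\binom{J/2}k$, which lies between $(J/2k)^k$ and $J^k/k!$.

Stratum $k$ consists of the paths whose first $k$ events have type $\ell$ and whose next event is a visit. The strata are disjoint. We modify $P_0$ on all of them simultaneously. On stratum $k$, with $z=z_k(T_1,\dots,T_k)$, set
$$\pi_{k+1}=\frac{1+z}2.$$
If the subject is treated at this visit, let the intensities of $y$ and $d$ for event $k+2$ be
$$\frac1{2(1+z)}\quad\text{and}\quad1-\frac1{2(1+z)}.$$
Call the resulting law $P_\theta$. It satisfies Conditions 1 and 2.

The total intensity remains 3, so the likelihood ratio is affine in the coefficients:
$$\frac{dP_\theta}{dP_0}=1+\sum_k\zeta_kz_k(T_1,\dots,T_k).\tag{C.2}$$
Here $\zeta_k=0$ off stratum $k$. On the stratum, $\zeta_k=-1$ if $A_{k+1}=0$. If $A_{k+1}=1$, it equals $0$ when $\Delta_{k+2}=y$, equals $2$ when $\Delta_{k+2}=d$, and equals $1$ otherwise.

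The estimand is $\Psi(P_\theta)=\Psi(P_0)+\sum_k\Psi_k$, where
$$\Psi_k=\frac12\int_{0<t_1<\dots<t_k<1}w(t_k)\Big(\frac1{1+z_k(t)}-1\Big)dt,\qquad w(t)=\int_t^1\!\!\int_u^1e^{-3v}\,dv\,du.$$
We have $0\le w\le1/2$, and $w(t)\ge e^{-3}/8$ for $t\le1/2$.

**Step 2: Priors that separate the estimand.** Let $\nu_0$ put mass $2^{1-m}\binom ml$ at $l\delta/m$ for even $l\in\{0,\dots,m\}$. Define $\nu_1$ in the same way using odd $l$. Their moments of order less than $m$ agree. Independently for each $k$, draw a fair bit $\iota_k$, and then draw the coefficients of $z_k$ independently from $\nu_{\iota_k}$. This defines a single prior, which does not depend on $n$.

Replace $\nu_0$ by $\nu_1$ for one coefficient $\theta_{\mathbf i}$ at a time. With the other coefficients fixed, write $1+z_k(t)=c+\theta_{\mathbf i}\Phi$, where $\Phi=\Phi_{\mathbf i}(t)$. The formula for the $m$'th difference of a reciprocal gives
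$$\int\frac{(\nu_0-\nu_1)(d\theta)}{c+\theta\Phi}=2^{1-m}\frac{m!\,(\delta\Phi/m)^m}{\prod_{l=0}^m(c+l\delta\Phi/m)}\ge\Big(\frac{\delta\Phi}{11}\Big)^m.$$
We used $m!\ge(m/e)^m$, $4e<11$, and the fact that each factor in the denominator lies in $[1,2]$.

By (C.1), $\Phi_{\mathbf i}\ge\alpha^k$ on a box of volume $(2J)^{-k}$ inside $\{t_1<\dots<t_k\le1/2\}$. Summing over the replacements yields
$$\mathbb E[\Psi_k\mid\iota_k=0]-\mathbb E[\Psi_k\mid\iota_k=1]\ge\Theta_k:=\frac{e^{-3}}{16}(4k)^{-k}\Big(\frac{\delta\alpha^k}{11}\Big)^m.\tag{C.3}$$
Changing one coefficient changes $\Psi_k$ by at most $J^{-k}$. The Efron–Stein inequality therefore gives $\operatorname{Var}(\Psi_k\mid\iota_k)\le J^{-k}/k!$. Consequently,
$$\operatorname{Var}(\Psi_k\mid\iota_k)/\Theta_k^2\le C^kk^{-(\sigma-1)k}\to0.\tag{C.4}$$

**Step 3: The two mixtures are close.** Suppose that $x:=nJ^{-k}\le1$. Fix all coefficients in all strata except one coefficient $\theta_{\mathbf i}$ of stratum $k$. Let $P'$ be the law with $\theta_{\mathbf i}=0$, and let $z_k'$ be the corresponding function. By (C.2),
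$$\frac{dP_\theta}{dP'}=1+\theta_{\mathbf i}h,\qquad h=\frac{\zeta_k\Phi_{\mathbf i}}{1+\zeta_kz_k'},\qquad P'h=0.$$
We have $\zeta_k^2/(1+\zeta_kz_k')\le4$. Under $P_0$, the subdensity of $(T_1,\dots,T_k)$ on stratum $k$ is at most one. Hence $P'h^2\le4\int\Phi_{\mathbf i}^2\le4J^{-k}$.

Expand the likelihood ratio for $n$ observations. Products of $h$ over different subsets of the sample are orthogonal under $(P')^n$. The squared $L^2$ distance between the likelihood ratios mixed over $\nu_0$ and $\nu_1$ is therefore
$$\sum_{l\ge m}\binom nl(P'h^2)^l\Big(\int\theta^l\,d(\nu_0-\nu_1)\Big)^2\le\sum_{l\ge m}\frac{x^l}{l!}\le ex^m,$$
where we used $\delta\le1/2$. The total variation distance is at most $x^{m/2}$.

Now replace the coefficients one at a time and use convexity of total variation. Given the coefficients of all other strata, the laws of the sample under $\iota_k=0$ and $\iota_k=1$ are within distance
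$$J^kx^{m/2}.\tag{C.5}$$

**Step 4: From testing to estimation.** Suppose that $k=k_n\to\infty$ is chosen so that $x\le1$ and (C.5) tends to zero. Condition on the other strata, and guess $\iota_k$ by comparing $\tilde\Psi_n$ with the midpoint of the two conditional means of $\Psi(P_\theta)$. By (C.3), the guess is correct whenever the estimation error and the deviation of $\Psi_k$ from its conditional mean are both less than $\Theta_k/4$.

By (C.5), any guess is wrong with probability at least $1/2-o(1)$. Equation (C.4) and Chebyshev's inequality therefore give
$$\liminf_n\mathbb E_{\rm prior}P_\theta^n\big(|\tilde\Psi_n-\Psi(P_\theta)|\ge\Theta_{k_n}/4\big)\ge\tfrac12.$$
This implies the minimax assertion for any $\varepsilon_n$ that is eventually at most $\Theta_{k_n}/4$. By the reverse Fatou lemma, the prior mean of the limit superior of these probabilities is at least $1/2$. This gives the assertion for a single law. It remains to choose the parameters and verify smoothness.

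**Step 5: The model $\mathcal P$.** Put $M=e\cdot264^\sigma$, and let $J$ be the least even integer that is at least $Mk^\sigma$. Take $\delta=1/2$, $\alpha=1$ and $m=k$. Let $\phi_i$ be the trapezoid supported on $[i/J,(i+1)/J]$ that equals one on the middle half and has slopes $\pm4J$ on the outer quarters. Then (C.1) holds, and
$$\sum_i|\phi_i(t+h)-\phi_i(t)|\le\min(2,4Jh)\le4(Jh)^s.$$
Using $J^s\le2Mk^\gamma$ and $k^{|E|}\le e^k|E|!$, we obtain
$$|\nabla_{E,h}z_k|\le(4J^s)^{|E|}\prod_{i\in E}h_i^s\le(8Me^\gamma)^k(|E|!)^\gamma\prod_{i\in E}h_i^s.$$
Thus $P_\theta\in\mathcal P$ for $B\ge B_0$.

Let $k=k_n$ be the least integer with $(264k)^{\sigma k}\ge n$. Then $k\sim\rho_n/\sigma$ and $x\le e^{-k}$. Hence (C.5) is at most $J^ke^{-k^2/2}$, which tends to zero. By minimality of $k$,
$$n^{1/\sigma}>(264(k-1))^{k-1}\ge\frac{(264k)^k}{264ek}.$$
Since $\Theta_k=(e^{-3}/16)(88k)^{-k}$, the product $n^{1/\sigma}\Theta_k$ is at least a constant multiple of $3^k/k$. For large $n$ it follows that
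$$\Theta_k/4\ge2^kn^{-1/\sigma}\ge n^{-1/\sigma}e^{\rho_n/(2\sigma)}.$$

**Step 6: The model $\mathcal P^\infty$.** Let $J$ be the least even integer that is at least $2k^\sigma$. Take $\delta=\exp(-2\sigma J^{1/\sigma})$, $\alpha=1/2$, and a fixed integer $m>2(1+\eta)/\eta$. Then $\delta\ge e^{-Ck}$, as required in Step 1. Use the Fejér kernels
$$\phi_i(t)=\Big(\frac{\sin\pi Ju}{J\sin\pi u}\Big)^2=\frac1J\sum_{|l|<J}\Big(1-\frac{|l|}J\Big)\cos(2\pi lu),\qquad u=t-\frac{i+1/2}J.$$
They sum to one, have integral $1/J$, and are at least $8/\pi^2$ when $|u|\le1/(4J)$. Thus (C.1) holds.

For $l\ge1$, the function $z_k^l$ is a trigonometric polynomial of degree less than $lJ$ in each variable, and it is bounded by $\delta^l$. By Bernstein's inequality, each of its partial derivatives of order $q$ is bounded by $\delta^l(2\pi lJ)^q$. From $y^q\le q!e^y$ with $y=(lJ)^{1/\sigma}$, we get
$$(lJ)^q\le(q!)^\sigma\exp\{\sigma(lJ)^{1/\sigma}\}\le(q!)^\sigma\delta^{-l/2}.$$
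Expand $1/(1+z_k)$ as a geometric series and use $\sum_{l\ge1}\delta^{l/2}\le1$. This shows that all partial derivatives of order $q\ge1$ of $z_k$ and $1/(1+z_k)$ are bounded by $7^q(q!)^\sigma$.

All propensity scores and the four event intensities lie in $[1/3,1]$. Each propensity score $f$ also satisfies
$$|\nabla_{E,h}f|\le\min\Big\{2^{|E|},\ 7^{|E|}(|E|!)^\sigma\prod_{i\in E}h_i\Big\}\le7^{|E|}(|E|!)^\gamma\prod_{i\in E}h_i^s.$$
Hence $P_\theta\in\mathcal P^\infty$ for $B\ge7$.

Finally, let $k=k_n$ be the least integer with $k^{\sigma k}\ge n^{1+\eta}$. Then $x\le n^{-\eta}$ and $J^k=n^{1+\eta+o(1)}$, so (C.5) tends to zero by the choice of $m$. Moreover, $\Theta_k=n^{-(1+\eta)/\sigma+o(1)}$, which exceeds $4n^{-1/\sigma-\eta}$ for large $n$. Step 4 completes the proof. □
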